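# Finding Sparse Contraction Orders in Einsum: Algorithms and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of evaluating an einsum expression with coordinate lists is governed by the number of nonzeros in its intermediate tensors. These numbers depend on the contraction order and on the entries, and they become visible only during the evaluation. We ask when a good order can nevertheless be found. The answer depends on the *degrees of freedom* of a tensor: the largest number of axes none of which is a function of the others on the nonzero entries. Suppose that an expression of length $N$ with $m$ tensors has some contraction tree whose tensors have at most $S$ nonzeros and $k$ degrees of freedom. We find a contraction order with at most $S^{O(\log m)}$ nonzeros per tensor. This takes $N^{O(k)}S^{O(\log m)}$ steps for nonnegative entries, and $N^{O(k\log m)}$ steps for arbitrary entries, where zeros may also arise by cancellation. For nonnegative entries and constant $S$, an order of polynomial cost is therefore found in polynomial time. Two hardness results complement the algorithms. Even for $S=7$, no quasi-polynomial algorithm lowers the exponent $\log m$ to $(\log m)^{1-\varepsilon}$, unless NP has quasi-polynomial algorithms. Without a bound on $k$, it is NP-hard to distinguish an optimum of at most $m$ nonzeros from an optimum of at least $2^{2^{(\log m)^{1-\varepsilon}}}$.

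## 1 Introduction

An einsum expression is evaluated by contracting its tensors two at a time, and the choice of the contraction order can change the cost exponentially. For dense tensors this choice is well understood. Finding an optimal order is NP-hard [12], but for networks with axes of size two the optimal cost is governed by treewidth [13]. Approximating treewidth [16] then gives an order whose cost is polynomial in the optimum, in time polynomial in the optimum.

Staudt et al. [19] showed that coordinate lists can be exponentially faster than dense arrays, because intermediate tensors can become extremely sparse even when the inputs are not. They also observed this *dynamic sparsity* on practical instances. Their algorithm follows an order that is fixed in advance, and they left open how to choose an order that takes the evolving sparsity into account. Treewidth does not answer this question. The cost of an order now depends on the entries, and a tensor may be sparse only because of constraints or cancellations in a distant part of the expression.

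Here, we give algorithms and hardness results for this problem. The relevant parameter turns out to be the number of degrees of freedom of the intermediate tensors. It equals the number of axes for a dense tensor, and it is at most one for the grid formulas of [19]. Suppose that some contraction tree has at most $S$ nonzeros and $k$ degrees of freedom per tensor. Without cancellation, we find an order with $S^{O(\log m)}$ nonzeros per tensor in $N^{O(k)}S^{O(\log m)}$ steps (Theorem 1). Over any commutative semiring, including the complex amplitudes of quantum circuits, we obtain the same guarantee in $N^{O(k\log m)}$ steps (Theorem 2). Both algorithms output an ordinary contraction order, which any sparse backend that discards zeros can execute.

Unless NP has quasi-polynomial algorithms, the exponent $\log m$ is nearly optimal for quasi-polynomial algorithms, already when some tree has at most seven nonzeros per tensor (Theorem 3). The dependence on $k$ is also needed. If we only know that some tree has at most $m$ nonzeros per tensor, then finding a tree of quasi-polynomial cost is NP-hard (Theorem 4). Thus the dense guarantee, polynomial in the optimum, has no analogue for coordinate lists unless P = NP.

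Sparse tensor optimizers such as Galley [8] choose orders from estimated sparsity, and a recent benchmark suite notes that sparse ordering has received little attention [17]. Beyersdorff et al. [4] study tensor-based model counting as a proof system, whereas we study the search for a cheap contraction. For join ordering with given selectivities, Chatterji et al. [6] proved hardness within a factor $2^{\Theta(\log^{1-\delta}\mathrm{OPT})}$, which still permits plans of cost polynomial in the optimum. Adler [1] incorporated declared functional dependencies into width measures. Our dependencies are not declared, and they may hold only in the intermediate tensors of an unknown order. Chen and Dalmau [7] decide constraint problems without constructing a decomposition. Marx [14] exploits actual solution counts, in time at least exponential in the number of variables.

Several of our tools are classical. We use dynamic programming over small separators [3] and the one-third–two-thirds splitting of trees [5]. The alternation of growing and shrinking sets in Section 3.3 resembles recursive algorithms for parity games [15]. Our scheduling problem is a relative of one-shot pebbling [18]. Monotone circuits were used to prove hardness of proof search in [2], and the list argument for Theorem 4 is standard for label cover [11].

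## 2 Einsum expressions and degrees of freedom

In this section, we fix the cost model and introduce the parameter on which our algorithms depend. Logarithms without a stated base are binary.

### 2.1 Contraction trees

An expression consists of input tensors $T_1,\dots,T_m$, each a function of a set of finite axes, and a set of output axes. An axis may occur in any number of tensors. The entries lie in a commutative semiring, and a semiring operation or zero test counts as one step. The inputs are coordinate lists. The length $N$ of the expression bounds $m$, the number of axes, and the number of values of an axis that occur in the lists.

For $U\subseteq[m]$, let $\mathrm{ax}(U)$ be the set of axes of the tensors in $U$. The *boundary* $\partial U$ consists of those axes in $\mathrm{ax}(U)$ that are output axes or also occur in a tensor outside $U$. Directly from the definition,

$$\partial W\cap \mathrm{ax}(V)\subseteq\partial V\qquad\text{for } V\subseteq W. \tag{1}$$

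Contracting $U$ gives the tensor

$$T_U(a)=\sum_b\prod_{i\in U}T_i\big((a,b)_{|i}\big),$$

where $a$ assigns $\partial U$, $b$ ranges over the assignments to $\mathrm{ax}(U)\setminus\partial U$, and $(a,b)_{|i}$ is the projection onto the axes of $T_i$. We set $T_\emptyset=1$. A *nonzero of $U$* is an assignment $a$ with $T_U(a)\ne0$, and $\mathrm{nnz}(U)$ is their number.

A *contraction tree* is a binary tree whose leaves are the inputs. We identify each node with the set of leaves below it. The *size* of the tree is the maximum of $\mathrm{nnz}(U)$ over its nodes. An ordering of $[m]$ defines a *linear* tree, whose inner nodes are the prefixes of the ordering. A tree of size $S$ can be evaluated in $S^2\,\mathrm{poly}(N)$ steps, and writing down its largest tensor takes $S$ steps. Size therefore measures cost up to a polynomial.

A semiring is *cancellation-free* if $1\neq 0$ and sums and products of nonzero elements are nonzero. Examples are the nonnegative reals, the Boolean semiring, and the min-plus semiring. A *solution of $U$* is an assignment to $\mathrm{ax}(U)$ at which all tensors in $U$ are nonzero. Without cancellation, the nonzeros of $U$ are exactly the projections of its solutions onto $\partial U$.

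### 2.2 Degrees of freedom

A set $X$ of axes *determines* an axis $e$ in a tensor $T$ if any two nonzeros that agree on $X$ also agree on $e$. A set of axes is *free* if none of its members is determined by the others. The number of *degrees of freedom* $\mathrm{dof}(T)$ is the largest size of a free set. We use two elementary properties.

* **(D1)** Every set $Z$ of axes has a subset of size at most $\mathrm{dof}(T)$ that determines all of $Z$. Indeed, a minimal subset that determines $Z$ is free. In particular, if all axes have size at most $D$, then $T$ has at most $D^{\mathrm{dof}(T)}$ nonzeros.
* **(D2)** A tensor with $S\geq1$ nonzeros has at most $S-1$ degrees of freedom. Indeed, adding the axes of a free set one at a time strictly increases the number of distinct projections of the nonzeros.

A tensor supported on the all-zeroes and all-ones strings has one degree of freedom. A tensor supported on an affine subspace of $\mathbb F_2^r$ with $S$ points has $\log S$. At the other extreme, a tensor supported on the zero vector and the $r$ unit vectors has $r+1$ nonzeros and $r$ degrees of freedom.

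An *$(S,k)$-tree* is a contraction tree of size at most $S$ with $\mathrm{dof}(T_U)\le k$ at all nodes $U$. We assume $S\ge2$ and $k\ge1$.

## 3 Finding sparse contraction orders

In this section, we present the two algorithms. They receive $S$ and $k$, but no tree. Both first check that $\mathrm{nnz}(\{i\})\le S$ for all $i$, which is necessary for an $(S,k)$-tree to exist.

### 3.1 Overlapping contractions

A search will find many cheap sets of tensors, and these sets overlap. Since a contraction order uses each tensor only once, we need a way to combine them.

**Lemma 1.** *Let $V\subseteq W$. Every nonzero of $W$ agrees on $\partial V\cap\partial W$ with some nonzero of $V$. Consequently, $\mathrm{nnz}(V_1\cup\dots\cup V_r)\le\prod_j\mathrm{nnz}(V_j)$, even if the sets overlap.*

*Proof.* The axes in $\mathrm{ax}(V)\setminus\partial V$ are summed over in $T_W$ and occur only in $V$. Summing over them first writes $T_W(a)$ as a sum of products. Each product has a factor $T_V(a')$, where $a'$ agrees with $a$ on $\partial V\cap\partial W$. If $T_W(a)\ne0$, one of these factors is nonzero. For the second claim, (1) shows that the sets $\partial V_j$ cover the boundary of the union. $\square$

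A *derivation* is a sequence of subsets of $[m]$, each of which is a singleton or the union of two earlier members. The two members may overlap, and members may be reused. The nodes of a contraction tree form a derivation.

**Lemma 2.** *Let $D$ be a member of a derivation.*

*(a) If $s=|D\setminus W|\ge2$ for some set $W$, then there is a member $D'\subseteq D$ with $s/3<|D'\setminus W|\le2s/3$.*

*(b) In polynomial time, we can order $D$ so that every prefix is a union of at most $1+\log_{3/2}m$ members.*

*Proof.* (a) Start at $D$. As long as the current member has more than $2s/3$ elements outside $W$, it is not a singleton. Move to whichever of its two parts has more elements outside $W$. This at most halves their number, so the walk stops at a suitable $D'$.

(b) We order $D\setminus W$ recursively, starting with $W=\emptyset$. If $s=|D\setminus W|=1$, there is only one ordering. Otherwise, take $D'$ from (a), order $D'\setminus W$, and then order $D\setminus(W\cup D')$. Both calls have between $1$ and $2s/3$ elements, and they partition $D\setminus W$. Hence there are fewer than $2m$ calls.

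We claim that the union of $W$ with any prefix equals the union of $W$ with at most $1+\log_{3/2}s$ members. For $s=1$, use $D$. For $s\geq 2$, the bound for the recursive calls is smaller by at least one, and the second call needs only the one additional member $D'$. $\square$

By Lemmas 1 and 2, a derivation of $[m]$ whose members have at most $S$ nonzeros yields a linear tree of size $S^{1+\log_{3/2}m}$. It is therefore enough to find a derivation.

### 3.2 Expressions without cancellation

Assume that the semiring is cancellation-free. There may be exponentially many cheap sets, but we will keep only one for each small set of axes.

Call a nonempty set $U$ *$X$-keyed* if the following three conditions hold:

1. $X\subseteq\mathrm{ax}(U)$.
2. The solutions of $U$ have at most $S$ distinct projections onto $X$.
3. Any two solutions of $U$ that agree on $X$ agree on $\partial U$.

The axes in $X$ need not lie on the boundary. An $X$-keyed set has at most $S$ nonzeros. By (1), the union of two $X$-keyed sets is $X$-keyed. The next lemma shows that replacing a set by a larger one with the same key does no harm later.

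**Lemma 3.** *Let $U=U_1\cup U_2$ be $X$-keyed. For $j=1,2$, let $W_j\supseteq U_j$ be $X_j$-keyed, where $X_j\subseteq\mathrm{ax}(U_j)$. Then $W=W_1\cup W_2$ is $X$-keyed.*

*Proof.* Solutions of $W$ restrict to solutions of $U$, which gives the first two conditions. Let $a,b$ be solutions of $W$ that agree on $X$. Then they agree on $\partial U$. Let $c$ equal $a$ on $\mathrm{ax}(U)$ and $b$ elsewhere. On a tensor in $U$, the assignment $c$ equals $a$. On a tensor outside $U$ it equals $b$, because such a tensor meets $\mathrm{ax}(U)$ only in $\partial U$. Thus $c$ is a solution of $W$.

Let $e\in\partial W$. If $e\in\mathrm{ax}(U)$, then $e\in\partial U$ and $a(e)=b(e)$. Otherwise, choose $j$ with $e\in\partial W_j$. The solutions $a$ and $c$ agree on $X_j\subseteq\mathrm{ax}(U)$. Since $W_j$ is $X_j$-keyed, $a(e)=c(e)=b(e)$. $\square$

**Algorithm.** For each set $X$ of at most $k$ axes, maintain a set $W(X)$, initially empty. A *candidate* is a singleton or a union $W(X_1)\cup W(X_2)$ of two nonempty maintained sets. While there are a candidate $C$ and a set $X$ such that $C$ is $X$-keyed and $C\not\subseteq W(X)$, replace $W(X)$ by $W(X)\cup C$. The accepted candidates and the successive nonempty values of the $W(X)$ form a derivation. If it contains $[m]$, output the ordering from Lemma 2.

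**Theorem 1.** *Over a cancellation-free semiring, there is an algorithm that takes $N^{O(k)}S^{O(\log m)}$ steps and either finds a linear contraction tree of size at most $S^{1+\log_{3/2}m}$ or correctly reports that no $(S,k)$-tree exists.*

*Proof.* Every nonempty $W(X)$ is $X$-keyed. Hence all members of the derivation have at most $S$ nonzeros, and the size bound follows from Lemmas 1 and 2.

*Completeness.* Fix an $(S,k)$-tree. By (D1), each node $U$ is $X_U$-keyed for some $X_U\subseteq\partial U$ of size at most $k$. We show by induction that $U\subseteq W(X_U)$ at termination. A leaf is itself a candidate. If $U$ has children $U_1,U_2$, then $W(X_{U_1})\cup W(X_{U_2})$ is a candidate that contains $U$. It is $X_U$-keyed by Lemma 3, so it is contained in $W(X_U)$. At the root, we obtain $[m]$.

*Required steps.* There are $N^{O(k)}$ updates, and $N^{O(k)}$ pairs $(C,X)$ to examine per update. A candidate has at most $S^2$ nonzeros by Lemma 1. To test it, append it temporarily to the derivation and order it by Lemma 2. Every prefix $Q$ then has $\mathrm{nnz}(Q)\le S^{O(\log m)}$. Along this ordering, compute the projection of the solutions of $Q$ onto $\partial Q\cup(X\cap\mathrm{ax}(Q))$, using one join and one projection per tensor. Each list has at most $N^k\,\mathrm{nnz}(Q)$ entries. The last list shows whether $C$ is $X$-keyed. $\square$

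The proof uses only that one set of at most $k$ axes determines the boundary of each node, which is weaker than $\mathrm{dof}(T_U)\le k$.

### 3.3 Expressions with cancellation

With cancellation, the splicing argument of Lemma 3 is no longer available, and contracting too much can do harm. For example, a Hadamard matrix maps $(1,1)$ to a vector with one nonzero, and a second Hadamard matrix makes it dense again. We therefore need a way to take tensors back. The idea is to guess a few axes that determine the boundary of an unknown node. Any new boundary axis that they fail to determine exposes tensors that cannot belong to this node. We exclude those tensors and try again.

A set $A\subseteq[m]$ *protects* a set $X$ of axes if every axis in $X$ is an output axis or occurs in a tensor outside $A$. Such an axis is never summed over when a subset of $A$ is contracted.

Fix $W\subseteq A$ and a set $X$ that is protected by $A$. For $W\subseteq C\subseteq A$, call an axis $e\in\partial C$ *tame* if $e\in\partial W$ or if $X\cap\partial C$ determines $e$ in $T_C$. Otherwise call it *wild*. The set $C$ is *admissible* if it has no wild axis and $\mathrm{nnz}(C)\le S\cdot\mathrm{nnz}(W)$. The set $W$ itself is admissible.

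For the analysis, fix an $(S,k)$-tree. A node $U$ of this tree is a *target* for $(W,A,X)$ if $U\subseteq A$, $X\subseteq\partial U$, and $X$ determines all of $\partial U\cap\partial(W\cup U)$ in $T_U$.

**Lemma 4.** *Let $C$ be admissible and $C\subseteq C'\subseteq A$.*

*(a) No wild axis of $C'$ occurs in a tensor of $C$.*

*(b) If $C'$ contains a target $U$, then no wild axis of $C'$ occurs in a tensor of $U$. If, moreover, $C'$ has no wild axis, then it is admissible.*

*Proof.* (a) Let $e\in\partial C'\cap\mathrm{ax}(C)$, so that $e\in\partial C$ by (1). If $e\in\partial W$, it is tame. Otherwise $X\cap\partial C$ determines $e$ in $T_C$. These axes are protected, so they lie in $\partial C'$. By Lemma 1, they also determine $e$ in $T_{C'}$.

(b) Let $e\in\partial C'\cap\mathrm{ax}(U)$. By (1), $e\in\partial U\cap\partial(W\cup U)$, so $X$ determines $e$ in $T_U$. By protection, $X\subseteq\partial U\cap\partial C'$, and Lemma 1 shows that $X$ determines $e$ in $T_{C'}$.

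If no axis is wild, a nonzero of $C'$ is fixed by its projections onto $X$ and onto $\partial W\cap\partial C'$. By Lemma 1, these take at most $S$ and $\mathrm{nnz}(W)$ values, respectively. $\square$

**Algorithm.** The following procedure requires that $W\subseteq A$ and that $A$ protects $X$. The terms *wild* and *admissible* always refer to the arguments of the current call. Each set is stored together with its tensor and the order in which its elements were added.

```
Extend(W, A, X, ℓ):
  C ← W
  repeat
    if ℓ = 0:
      for each i in A \ C:
        if C ∪ {i} is admissible: C ← C ∪ {i}
    else:
      for each set X' of at most k axes and each Y ⊆ A \ C
          such that |Y| ≤ k and A \ Y protects X':
        B ← A
        repeat
          C1 ← Extend(C,  B \ Y, X', ℓ−1)
          C2 ← Extend(C1, B,     X,  ℓ−1)
          remove from B all tensors that contain a wild axis of C2
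        until C2 has no wild axis
        if C2 is admissible: C ← C2
  until a whole pass leaves C unchanged
  return C
```

The set $C$ is always admissible. By Lemma 4(a), it stays inside $B$, so the recursive calls are legal. Every unsuccessful round of the inner loop removes a tensor from $B$, and every pass but the last enlarges $C$. Hence both loops have at most $m+1$ rounds.

**Lemma 5.** *If $U$ is a target for $(W,A,X)$ and $|U\setminus W|\le(3/2)^\ell$, then $\mathrm{Extend}(W,A,X,\ell)$ returns a superset of $U$.*

*Proof.* We use induction on $\ell$. Consider the last pass, during which $C$ does not change, and suppose that $U\not\subseteq C$.

**Base case.** For $\ell=0$, we have $U\setminus C=\{i\}$. Every axis of $C\cup\{i\}=C\cup U$ occurs in $C$ or in $U$. By Lemma 4 this set is admissible, so the pass would enlarge $C$, a contradiction.

**Inductive step.** Choose a node $U'\subseteq U$ such that both $|U'\setminus C|$ and $|U\setminus(C\cup U')|$ are at most $(3/2)^{\ell-1}$. If $|U\setminus C|=1$, take the missing leaf. Otherwise apply Lemma 2(a).

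By (D1), the set $\partial U'\cap\partial(C\cup U')$ has a subset $X'$ of size at most $k$ that determines it in $T_{U'}$. Each axis of $X'$ that is not protected by $A$ occurs in a tensor of $A\setminus(C\cup U')$. Choose one such tensor for each of these axes, and let $Y$ be the set of chosen tensors. The pass tries this pair $(X',Y)$.

We claim that $U\subseteq B$ throughout the inner loop. This holds initially. If it holds at the start of a round, then $U'$ is a target for $(C,B\setminus Y,X')$, so $U'\subseteq C_1$ by induction. Next, $U$ is a target for $(C_1,B,X)$, because

$$\partial U\cap\partial(C_1\cup U)\subseteq\partial U\cap\partial(W\cup U).$$

Since $|U\setminus C_1|\le(3/2)^{\ell-1}$, induction gives $U\subseteq C_2$. By Lemma 4(b), no tensor of $U$ is removed from $B$, which proves the claim.

When the loop ends, $C_2$ contains $U$ and has no wild axis. It is admissible by Lemma 4(b). Thus the pass enlarges $C$, a contradiction. $\square$

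**Theorem 2.** *Over any commutative semiring, there is an algorithm that takes $N^{O(k\log m)}$ steps and either finds a linear contraction tree of size at most $S^{2L+1}$, where $L=\lceil\log_{3/2}m\rceil$, or correctly reports that no $(S,k)$-tree exists.*

*Proof.* By (D1), we may assume that $S\le N^k$. Run $\mathrm{Extend}(\emptyset,[m],X,L)$ for every set $X$ of at most $k$ output axes. If an $(S,k)$-tree exists, then by (D1) its root is a target for one of these calls. This call returns $[m]$ by Lemma 5.

*Size.* A call at level $\ell$ keeps only sets with at most $S^{2\ell+1}\mathrm{nnz}(W)$ nonzeros, including those kept in its recursive calls. For $\ell=0$ this is admissibility. For $\ell>0$, the recursive calls start from $C$ and $C_1$, which have at most $S\cdot\mathrm{nnz}(W)$ and $S^2\cdot\mathrm{nnz}(W)$ nonzeros, so the bound follows by induction. Tensors are added only at level $0$, one at a time. Hence every prefix of the returned ordering was kept at some point and has at most $S^{2L+1}$ nonzeros.

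*Required steps.* Each call makes $N^{O(k)}$ recursive calls, and the recursion depth is $L$. Each contraction and each test takes $S^{O(L)}\mathrm{poly}(N)\le N^{O(kL)}$ steps. $\square$

**Consequences.** In each of the following cases, the stated bound covers both finding an order and evaluating it. The first three cases assume that there is no cancellation.

* If some tree has constant size, the time is polynomial, by (D2).
* If all axes have size two and some tree has at most $k$ degrees of freedom per tensor, the time is $N^{O(k)}$, by (D1).
* If all inputs are supported on affine subspaces over $\mathbb F_2$, as for weighted parity constraints, then so are all intermediate tensors. The time is $N^{O(\log S)}$, where $S$ is the optimal size.
* With arbitrary cancellation, if some tree has polylogarithmic size, the time is quasi-polynomial. This applies to exact amplitudes of quantum circuits of any geometry.

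## 4 Hardness

In this section, we show that the loss in the exponent and the dependence on $k$ are both needed. All expressions have a scalar output, axes of size two, and entries $0$ and $1$ over the natural numbers. The lower bounds hold for arbitrary contraction trees, not only for linear ones.

### 4.1 Schedules and einsum

Both reductions pass through a scheduling problem. An instance consists of a set $I$ of *items*, a set of *exclusive pairs* of items, and a *closing condition* $\varphi_v:2^I\to\{0,1\}$ for each item $v$. The closing conditions are given by circuits of binary AND and OR gates without constants. In particular, they are monotone and $\varphi_v(I)=1$.

An item $v\in O$ is *open* in a set $O\subseteq I$ if $\varphi_v(O)=0$. The *load* of $O$ is the number of sets of open items that contain no exclusive pair. A *schedule* is an ordering of $I$, and its load is the maximum load of a prefix. Let $\lambda$ be the minimum load of a schedule.

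Given an instance and an integer $K\ge1$, form one circuit whose inputs are the items and an extra input $p$. It contains a gate $z_v$ that computes $p\wedge\varphi_v$ for each item $v$. The expression has an axis $x_v$ for each item, and axes $g^1,\dots,g^K$ for each input or gate $g$. On these *circuit axes*, the value $0$ stands for true. The tensors are the indicator functions of the following conditions, where $j$ ranges over $[K]$.

* *Source:* a single tensor for $p^1=\dots=p^K=0$.
* *Opening:* $v^j=0$, as a tensor on the two axes $x_v$ and $v^j$.
* *Gates:* $g^j\le\max(a^j,b^j)$ if $g=a\wedge b$. If $g=a\vee b$, there are two tensors, $g^j\le a^j$ and $g^j\le b^j$.
* *Closing:* $x_v\le z_v^j$.
* *Exclusion:* $x_ux_v=0$ for each exclusive pair.

We call the first three kinds *rules*. The circuit axes on the left are the *heads* of a rule, and those on the right form its *body*. The source and the opening tensors have empty bodies. A rule forces its heads to be $0$ when its whole body is $0$.

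**Lemma 6.** *The expression has a linear contraction tree of size at most $\max(7,2\lambda)$.*

*Proof.* Start with the source and follow an optimal schedule. For the next item $v$, add the following tensors in this order:

1. the opening tensors of $v$;
2. the exclusion tensors between $v$ and earlier items;
3. in topological order, all remaining gate tensors whose bodies are now true;
4. all remaining closing tensors of scheduled items whose closing conditions now hold.

At every moment, all circuit axes that have appeared are $0$ in every solution. Let $O$ be the prefix before $v$. While $v$ is processed, the items $u\in O$ with $x_u=1$ in a solution are open in $O$ and contain no exclusive pair. The axis $x_v$ contributes a factor of at most two. Thus there are at most $2\lambda$ solutions. After the last item, all gates are true and all tensors have been added. Finally, each input tensor has at most seven nonzeros. $\square$

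**Lemma 7.** *Every contraction tree of the expression has size at least $\min(2^K,\sqrt\lambda)$.*

*Proof.* Consider a tree of size $s<2^K$ and one of its nodes $U$. Let $O(U)$ be the set of items $v$ with $x_v\in\mathrm{ax}(U)$. Inductively, call a circuit axis *derived* if it is a head of a rule in $U$ whose body consists of derived axes. If $g^j$ is derived, then $g$ is true on the input $O(U)$, where $p$ is true exactly when the source lies in $U$.

Within each copy $j$ of the circuit, two assignments satisfy all rules in $U$. One is the all-zeroes assignment. The other is the *maximal* assignment, which is $0$ exactly on the derived axes.

*A clean copy.* Call copy $j$ *dirty* if it has an axis in $\mathrm{ax}(U)$ that is not derived, and *clean* otherwise. In a dirty copy, take the first such axis in topological order. No rule with this head lies in $U$, since its body would be derived. The axis therefore lies in $\partial U$. Set all $x_v$ to $0$, and choose one of the two assignments independently in each copy. All these choices are solutions of $U$, and different choices on dirty copies differ on $\partial U$. Since $s<2^K$, some copy $j$ is clean.

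*Open items lie on the boundary.* Let $F(U)$ be the set of $v\in O(U)$ for which $z_v$ is false. For such an item, $z_v^j$ is not derived. As copy $j$ is clean, the closing tensor $x_v\le z_v^j$ lies outside $U$, so $x_v\in\partial U$. Take any subset of $F(U)$ without an exclusive pair. Set $x_v=1$ exactly on this subset, and use the maximal assignment in all copies. This is a solution of $U$. Hence $F(U)$ has at most $s$ subsets without an exclusive pair.

*Extracting a schedule.* Let $U_0\subset U_1\subset\cdots$ be the path from the source to the root, and let $B_i=U_i\setminus U_{i-1}$ be the sibling of $U_{i-1}$. Then $F(U_i)$ is the set of open items in $O(U_i)$. Moreover, $F(B_i)=O(B_i)$, because $B_i$ does not contain the source.

Schedule the items in the order of their first appearance in the sets $O(U_i)$, breaking ties arbitrarily. By monotonicity, the open items of a prefix between $O(U_{i-1})$ and $O(U_i)$ lie in $F(U_{i-1})\cup F(B_i)$. Its load is therefore at most $s^2$, and $\lambda\le s^2$. $\square$

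### 4.2 The logarithmic exponent

We now build instances in which a satisfying assignment keeps at most one item open. For an unsatisfiable formula, every level of a recursive construction forces one more open item.

Let $F$ be a 3-CNF formula with $r\ge2$ variables and nonempty clauses, and let $d\ge1$. Take the complete $2r$-ary tree of depth $d$, and label the children of each inner node by the $2r$ literals. The *index* of a child is the number of its variable. The items are the leaves, and there are no exclusive pairs. For a set $O$ of leaves, we define three monotone properties of the nodes.

* A node is *started* if $O$ contains a leaf below it.
* A leaf is *done* if it lies in $O$. An inner node is done if the labels of its done children include a literal of every variable and a literal from every clause.
* The root is *released* if it is done. Any other node is released if it is done and, in addition, its parent is released or a sibling of larger index is started.

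The condition $\varphi_v$ holds if $v$ is released or the root is done. These conditions have circuits of total size $|F|^{O(d)}$.

**Lemma 8.** *If $F$ is satisfiable, then $\lambda\le2$. Otherwise, $\lambda\ge2^d$.*

*Proof.* The load of a set is $2$ raised to its number of open items.

*Satisfiable case.* Fix a satisfying assignment. First schedule the leaves whose root paths carry only true literals, ordered lexicographically by index. Let $v'$ be the latest of these leaves at some time, and let $v$ be an earlier one. Their lowest common ancestor has children $b$ above $v$ and $b'$ above $v'$, where $b'$ is started and has the larger index. All leaves below $b$ with true paths have been scheduled. Hence all nodes from $b$ down to $v$ are done, and therefore released. So at most $v'$ is open. At the end of this phase the root is done, and no item is open from then on.

*Unsatisfiable case.* We first observe that a started node that is not released has a scheduled, unreleased leaf below it. To find one, repeatedly move to a started child of largest index.

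Fix a schedule. We claim that for every node $a$ of height $h\ge1$, there is a time at which $a$ is not done and has at least $h$ scheduled, unreleased leaves below it. For $h=1$, take the time at which exactly one child of $a$ is scheduled.

For $h>1$, consider the first time at which $a$ is done. Since $F$ is unsatisfiable, $a$ then has two done children $b,b'$ with complementary labels. The times that the induction hypothesis provides for $b$ and $b'$ both come earlier. Name the two children so that the time for $b$ is not before the time for $b'$, and consider the time for $b$. Then $a$ is not done, $b'$ is started, and there are $h-1$ scheduled, unreleased leaves below $b$.

Among the started children of $a$ other than $b$, choose a child $c$ of largest index. This index is at least that of $b'$, which equals that of $b$. So $c$ has no started sibling of larger index. Since $a$ is not released, neither is $c$. The observation gives one more leaf below $c$, which proves the claim.

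Applied to the root, the claim gives a time with $d$ open items. $\square$

Combining Lemmas 6 to 8 with $K=d$ gives the first hardness result.

**Theorem 3.** *From a 3-CNF formula $F$ and an integer $d\geq1$, one can construct in time $|F|^{O(d)}$ an expression that has a contraction tree of size at most $7$ if $F$ is satisfiable, and only trees of size at least $2^{d/2}$ otherwise. Consequently:*

*(a) For every constant $c\geq 7$, it is NP-hard to distinguish optimal size at most $7$ from optimal size greater than $c$.*

*(b) For every $\varepsilon>0$, no quasi-polynomial algorithm distinguishes optimal size at most $7$ from optimal size greater than $2^{(\log m)^{1-\varepsilon}}$, unless NP has quasi-polynomial algorithms.*

*Proof.* It remains to choose $d$. For (a), take a constant $d>2\log c$. For (b), take $d=\lceil(\log|F|)^{1/\varepsilon}\rceil$. The reduction then runs in quasi-polynomial time, and $\log m=O(d^{1+\varepsilon})$. Since $(1+\varepsilon)(1-\varepsilon)<1$, we have $d/2>(\log m)^{1-\varepsilon}$ for all large formulas. $\square$

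Whether a given tree has size at most $s$ can be checked in time $\mathrm{poly}(N,s)$ by evaluating it until a tensor becomes too large. So the theorem also rules out finding such trees. By (D2), the satisfiable instances have a $(7,6)$-tree. Under the assumption in (b), the exponent $O(\log m)$ in Theorems 1 and 2 therefore cannot be replaced by $O((\log m)^{1-\varepsilon})$.

### 4.3 Unbounded degrees of freedom

Exclusive pairs produce tensors with few nonzeros but many degrees of freedom. We show that this widens the gap beyond every quasi-polynomial.

We use the following theorem of Dinur et al. [9], in the form stated in [10, Theorem 1.5]. For every $\eta>0$, instances of 3SAT of length $n$ have a PCP verifier with perfect completeness and soundness error $\delta=2^{-(\log n)^{1-\eta}}$. The verifier uses $O(\log n)$ random bits and makes $q=O(1/\eta)$ queries to a proof over an alphabet $\Sigma$ of size $\mathrm{poly}(1/\delta)$.

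**Theorem 4.** *For every $\varepsilon>0$, it is NP-hard to distinguish expressions that have a contraction tree of size at most $m$ from expressions in which every contraction tree has size at least $2^{2^{(\log m)^{1-\varepsilon}}}$.*

*Proof.* Take the verifier for $\eta=\varepsilon/2$, and let $P$ be the polynomial-size set of proof positions that it can query. The items are the pairs in $P\times\Sigma$. Two items are exclusive if their positions differ.

For a random string, an *accepting view* is a set of items, one for each queried position, on which the verifier accepts. All accepting views can be listed in polynomial time. We may assume that every random string has one, since otherwise the formula is unsatisfiable. All items share the same closing condition: $\varphi(O)=1$ if $O$ contains an accepting view for every random string. Build the expression with $K=|\Sigma|$. It has $m=\mathrm{poly}(n)$ tensors.

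*Satisfiable case.* Schedule the items of a correct proof first. They are pairwise exclusive, so the load is at most $|P|+1$. Afterwards no item is open. By Lemma 6, some tree has size at most $\max(7,2|P|+2)$. For large $n$ this is at most $m$, since there are $|P||\Sigma|^2$ opening tensors.

*Unsatisfiable case.* Let $O$ be the first prefix of a schedule with $\varphi(O)=1$, and let $t$ be the largest number of its items at one position. At each position, choose one of the symbols in $O$ uniformly at random, or an arbitrary symbol if there is none. For every random string, the resulting proof is accepted with probability at least $t^{-q}$. Soundness gives

$$t\ge\delta^{-1/q}=2^{(\log n)^{1-\varepsilon/2}/q}.$$

In the preceding prefix, all items are open, and at least $t-1$ of them share a position. No two of these are exclusive, so its load is at least $2^{t-1}$. As $t\le K$, Lemma 7 shows that every tree has size at least $2^{(t-1)/2}$. For large $n$, we have $(t-1)/2\ge2^{(\log m)^{1-\varepsilon}}$. $\square$

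## 5 Limitations

Our results are worst-case bounds, and several questions remain. First, the algorithms enumerate sets of up to $k$ axes, and we have not implemented them. Turning them into practical optimizers will require good ways of proposing these sets. We have also not shown that the exponent $O(k)$ in the running time of Theorem 1 is optimal.

Second, with cancellation our running time is quasi-polynomial even for constant $S$. We do not know whether polynomial time is possible there. Theorem 2 also assumes exact arithmetic and does not cover entries that are merely small.

Third, the hardness results concern contraction orders. They do not exclude evaluating an expression by other means. In fact, every expression in Section 4 has the value one. Finally, the gap in Theorem 4 exceeds every quasi-polynomial, but falls short of $2^{m^{\Omega(1)}}$.

## 6 Conclusions

Dynamic sparsity makes the cost of a contraction order depend on tensors that have not yet been computed. We have shown that good orders can still be found when some good tree has few degrees of freedom per tensor. For axes of size two and a bounded number of degrees of freedom, an order of polynomial cost is found in polynomial time without cancellation, and in quasi-polynomial time with it. Unless NP has quasi-polynomial algorithms, the logarithmic loss in the exponent is nearly optimal, and a polynomial bound on the number of nonzeros alone does not suffice. This suggests that sparsity-aware optimizers should track functional dependencies between axes in addition to density.
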